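# Are Bayesian networks typically unfaithful?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the distributions that are Markov with respect to a DAG, the faithful ones are known to be open and dense in total variation. We ask which conditional independencies a typical Markov distribution has in the weak topology, and find the opposite answer: as soon as one continuous variable has a neighbour, the faithful distributions are meager. For every DAG and arbitrary Polish sample spaces, we show that the Markov distributions form a Polish space in which each conditional independence is either comeager or nowhere dense, and we give a separation criterion that decides which. A second criterion does the same for Bayesian networks with weakly continuous kernels. In the positive direction, for real variables a uniform bound on the conditional densities already makes unfaithfulness nowhere dense, without any continuity assumption. The results extend to latent variables.

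## 1 Introduction

A distribution is *Markov* with respect to a DAG $G$ if each $d$-separation of $G$ is one of its conditional independencies, and *faithful* if it has no others. Constraint-based causal discovery relies on faithfulness, and the usual defence is that violations are exceptional. For linear Gaussian networks (Spirtes et al., 1993) and discrete networks (Meek, 1995), they form a Lebesgue null set of parameters. Boeken, Forré and Mooij removed the parametric assumptions by replacing measure with Baire category. Write $M_G$ for the set of Markov distributions.

**Theorem 1** (Boeken et al., 2024). *The faithful distributions are open and dense in $M_G$ for the total variation metric.*

Testability from data, however, is governed by the weak topology. There, Boeken et al. (2024) reach the same conclusion for certain exponential families and for classes with bounded, equicontinuous densities. On these classes the two topologies agree. Outside them, the following is known.

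**Theorem 2** (Boeken et al., 2026). *Let $X,Y,Z$ range over Polish spaces with at least two points, that of $Z$ having no isolated points. Then the joint distributions with $X\perp\!\!\!\perp Y\mid Z$ are weakly dense, and so is their complement.*

This rules out openness, but it leaves typicality undecided: the rationals and the irrationals are both dense, and only one of them is typical. Nor does it describe $M_G$ for an incomplete graph, where approximations have to remain Markov. We therefore ask which conditional independencies a typical element of $M_G$ has in the weak topology. Call a variable *continuous* if its sample space has no isolated points. Theorem 4 answers the question for all DAGs and all Polish sample spaces, and has the following consequence:

> **In the weak topology, the typical Markov distribution is unfaithful, unless no continuous variable has a neighbour in the DAG.**

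The typical independencies are exactly the $d$-separations given an enlarged conditioning set $\overline C$, which is computed from $C$ by two graphical rules. If all variables are continuous, then $X_A\perp\!\!\!\perp X_B\mid X_C$ is typical precisely when every source that is an ancestor of both $A$ and $B$ is an ancestor of $C$. Theorem 5 gives the corresponding criterion for Bayesian networks viewed as tuples of kernels. Theorem 6 shows that a uniform density bound restores the typicality of faithfulness, without equicontinuity.

Several ingredients have precedents. Hiding information in the fine digits of a variable underlies the hardness theorem of Shah and Peters (2020). Approximating randomised mechanisms by deterministic ones is a classical device; see Beiglböck and Lacker (2018). Sutherland (2026) uses Baire category within a particular family of bounded densities in her study of pointwise testability. Enlarging a conditioning set by the variables it determines is the idea of $D$-separation (Geiger et al., 1990), where the deterministic vertices are given in advance. Here they have to be found, and the main difficulty is to prove that fine digits can remove no further dependence. That argument is in the spirit of the instrumental inequality of Pearl (1995).

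We use the standard topological notion of typicality (Kechris, 1995).

**Definition 1.** A subset of a topological space is *nowhere dense* if its closure has empty interior, *meager* if it is a countable union of such sets, and *comeager* or *typical* if its complement is meager.

Section 2 fixes notation and shows that the Baire category theorem applies to $M_G$. Section 3 proves the two separation criteria. Section 4 treats densities, Section 5 treats latent variables, and Section 6 discusses the consequences for causal discovery.

## 2 Technical prerequisites

Let $G$ be a DAG on a finite set $V$. We write $\mathrm{pa}$, $\mathrm{ch}$ and $\mathrm{an}$ for parents, children and ancestors, each vertex being its own ancestor. A *source* is a vertex without parents. A path is *open* given $C$ if its colliders lie in $\mathrm{an}(C)$ and its other vertices, endpoints included, lie outside $C$. A single vertex counts as a path. We write $A\perp_G B\mid C$ if no path from $A$ to $B$ is open given $C$. As in Boeken et al. (2024), the sets $A,B,C$ may overlap.

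Each $\mathcal X_v$ is a complete separable metric space with at least two points. Unless stated otherwise, spaces of probability measures carry the weak topology. It is Polish, and the bounded-Lipschitz metric $d_{BL}$ is a complete metric for it (Bogachev, 2007, Chapter 8). Put
$$I_{A,B|C}:=\{P\in\mathcal P(\mathcal X_V): X_A\perp\!\!\!\perp_P X_B\mid X_C\}.$$
Then $M_G$ is the intersection of the sets $I_{A,B|C}$ with $A\perp_GB\mid C$. The set $F_G$ of faithful distributions consists of the members of $M_G$ that lie in none of the remaining sets $I_{A,B|C}$. Note that $X_A\perp\!\!\!\perp X_A\mid X_C$ says that $X_A$ is almost surely a function of $X_C$.

A *Bayesian network* is a tuple $m=(\kappa_v)_{v\in V}$ of Markov kernels from $\mathcal X_{\mathrm{pa}(v)}$ to $\mathcal X_v$, and $D(m)$ denotes their product. The image of $D$ is $M_G$ (Lauritzen et al., 1990). Equivalently, $M_G$ consists of the laws of the *structural models*
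$$X_v=h_v(X_{\mathrm{pa}(v)},U_v),\qquad v\in V,$$
with measurable $h_v$ and independent noises $U_v$. We will need the following result in Section 4.

**Theorem 3** (Lauritzen, 2024). *Each set $I_{A,B|C}$ is closed in total variation.*

In the weak topology $M_G$ need not be closed, so we first check that typicality is meaningful there. For bounded continuous $f$ on $\mathcal X_V$, define
$$R_{f,C}(P):=\mathbb E_P\big[(f-\mathbb E_P[f\mid X_C])^2\big]=\inf_g\mathbb E_P\big[(f-g(X_C))^2\big].$$
The infimum may be restricted to bounded continuous $g$, since these are dense in $L^2$. Hence $R_{f,C}$ is upper semicontinuous.

For each $A$, fix a countable family $\mathcal F_A$ of continuous functions $\mathcal X_A\to[0,1]$ that separates probability measures. Conditional independence means that $X_A$ has the same conditional law given $X_{B\cup C}$ as given $X_C$. By Pythagoras' theorem,
$$P\in I_{A,B|C}\iff R_{f,C}(P)=R_{f,B\cup C}(P)\quad\text{for all }f\in\mathcal F_A.\tag{1}$$

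**Lemma 1.** *Each $I_{A,B|C}$ is a $G_\delta$ set. In particular, $M_G$ is Polish.*

*Proof.* We always have $R_{f,B\cup C}\le R_{f,C}$. By (1), the complement of $I_{A,B|C}$ is the union, over $f\in\mathcal F_A$ and rational $t$, of the sets
$$\{R_{f,B\cup C}<t\}\cap\{R_{f,C}\ge t\}.$$
Each is the intersection of an open set and a closed set, and is therefore $F_\sigma$. So $I_{A,B|C}$ and $M_G$ are $G_\delta$, and a $G_\delta$ subset of a Polish space is Polish. ∎

We will repeatedly use that in a completely metrisable space, *a meager $G_\delta$ set is nowhere dense*. Indeed, if it were dense in a non-empty open set, it would be comeager in that set, contrary to the Baire category theorem.

## 3 Unconstrained Bayesian networks

We first determine the typical independencies of a Markov distribution, and then those of a tuple of kernels. Both answers use the following rules.

**Definition 2.** A vertex $v$ is *continuous* if $\mathcal X_v$ has no isolated points. Consider two ways of enlarging a set of vertices:

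- **(R1)** If the set contains a continuous vertex $v$, add $\mathrm{pa}(v)$.
- **(R2)** If the set contains $\mathrm{pa}(w)$ and $w$ has a continuous parent, add $w$.

Let $\overline C$ be the closure of $C$ under both rules, and $C^\uparrow$ its closure under (R1) alone.

### 3.1 Typical independencies in the space of observational distributions

The two rules describe what a continuous variable can store at an arbitrarily small scale: the values of its parents, and the noise of its children. The supporting details for the next two lemmas are given in Section 3.1.1.

**Lemma 2.** *There is a dense $G_\delta$ subset of $M_G$ on which, for every $C$, the vector $X_{\overline C}$ is almost surely a function of $X_C$.*

*Proof.* For a continuous vertex $v$, let $\mathcal D_v\subseteq M_G$ be the set on which $X_{\mathrm{pa}(v)}$ is a function of $X_v$, and $X_w$ is a function of $X_{\mathrm{pa}(w)}$ for every $w\in\mathrm{ch}(v)$. It is $G_\delta$ by Lemma 1. It suffices to show that it is dense, since the intersection of the sets $\mathcal D_v$ then has the required property.

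By Lemma 4 below, we only need to approximate structural models whose noises take finitely many values. In such a model the triple $(X_v,X_{\mathrm{pa}(v)},U_{\mathrm{ch}(v)})$ has finite range. Every ball in $\mathcal X_v$ is infinite, so there is an injection $\iota$ of this range into $\mathcal X_v$ that sends each triple to within $\varepsilon$ of its first entry. Replace $X_v$ by
$$X_v':=\iota(X_v,X_{\mathrm{pa}(v)},U_{\mathrm{ch}(v)}),$$
and leave the other variables unchanged.

This is again a structural model for $G$. The noise of $v$ is now $(U_v,U_{\mathrm{ch}(v)})$. Each child of $v$ has no noise of its own, and recovers $X_v$ and its former noise from $X'_v$. The new law lies in $\mathcal D_v$ and tends to the old one as $\varepsilon\to0$. ∎

**Lemma 3.** *If $C=\overline C$ and $a\not\perp_G b\mid C$, then $I_{a,b|C}\cap M_G$ is nowhere dense in $M_G$.*

Together, these give our main result.

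**Theorem 4.** *Let $A,B,C\subseteq V$. If $A\perp_GB\mid\overline C$, then $X_A\perp\!\!\!\perp X_B\mid X_C$ holds on a dense $G_\delta$ subset of $M_G$. Otherwise it holds only on a nowhere dense subset.*

*Proof.* On the set given by Lemma 2, $X_C$ and $X_{\overline C}$ generate the same $\sigma$-algebra up to null sets. So $I_{A,B|C}$ and $I_{A,B|\overline C}$ agree on that set, and the first claim follows from the Markov property.

In the other case, choose $a\in A$ and $b\in B$ with $a\not\perp_Gb\mid\overline C$. By Lemma 3, the set $I_{A,B|\overline C}\cap M_G\subseteq I_{a,b|\overline C}\cap M_G$ is nowhere dense. Hence $I_{A,B|C}\cap M_G$ is meager. It is also $G_\delta$, so it is nowhere dense. ∎

**Corollary 1.** *If no continuous vertex has a neighbour, then $F_G$ contains a dense open subset of $M_G$. Otherwise $F_G$ is meager.*

*Proof.* In the first case $\overline C=C$ for all $C$. If a continuous vertex $v$ has a parent $u$, then typically $X_u\perp\!\!\!\perp X_u\mid X_v$. If it has a child $w$, then typically $X_w\perp\!\!\!\perp X_w\mid X_{\mathrm{pa}(w)}$. Both violate faithfulness. ∎

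The failure is not confined to overlapping sets. Suppose three continuous vertices form a path $x-y-z$. If $y\to x$, then typically $X_y\perp\!\!\!\perp X_z\mid X_x$, although $y$ and $z$ are adjacent. The case $y\to z$ is symmetric. If $x\to y\leftarrow z$, then typically $X_x\perp\!\!\!\perp X_z\mid X_y$, although the collider is open.

**Corollary 2.** *Suppose all vertices are continuous, and let $\mathrm{so}(A)$ be the set of sources in $\mathrm{an}(A)$. Then a typical $P\in M_G$ satisfies*
$$X_A\perp\!\!\!\perp_P X_B\mid X_C\iff \mathrm{so}(A)\cap\mathrm{so}(B)\subseteq\mathrm{so}(C).$$

*Proof.* The rules give $\overline C=\{v:\mathrm{so}(v)\subseteq\mathrm{so}(C)\}$, which is closed under taking ancestors. A path that is open given such a set has no collider, because the neighbours of that collider would block it. So $A\not\perp_GB\mid\overline C$ exactly when $A$ and $B$ have a common ancestor outside $\overline C$. This is equivalent to a common source ancestor outside $\mathrm{so}(C)$. ∎

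**Example 1.** Let a real covariate $z$ be a parent of a binary treatment $a$ and of a binary outcome $b$, and let $a\to b$. Then $\overline{\{z\}}=\{z,a,b\}$, so $X_a\perp\!\!\!\perp X_b\mid X_z$ is typical. Now add a binary instrument $i\to a$. Then $\overline{\{z\}}=\{z\}$, and the same independence is nowhere dense. In particular, Theorem 2 does not carry over to $M_G$.

#### 3.1.1 Conditional dependence given a closed set is stable

Rounding the variables can destroy the Markov property. To obtain finitely supported approximations, we sample the noises instead.

**Lemma 4.** *The laws of structural models whose noises take finitely many values are dense in $M_G$.*

*Proof.* Write $P\in M_G$ as the law of $\Phi((U_v)_{v\in V})$, where $\Phi$ solves the structural equations. Independently for each $v$, draw independent copies $U_{v,1},\dots,U_{v,n}$ of $U_v$, and replace the law of $U_v$ by their empirical measure. This gives a random distribution $P_n$ of the required kind. For bounded continuous $f$,
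$$\int f\,dP_n=n^{-|V|}\sum_{i\in\{1,\dots,n\}^V}f\big(\Phi((U_{v,i_v})_{v\in V})\big).$$
Each term has mean $\int f\,dP$. Two terms are independent unless their indices agree in some coordinate, so the variance of the average is at most $|V|\|f\|_\infty^2/n$. Hence $P_n$ lies in any given neighbourhood of $P$ with probability tending to one. ∎

Next we need a dependent network in which prescribed vertices use no noise.

**Lemma 5.** *Let $a\not\perp_Gb\mid C$, and let $L\subseteq V$ be such that each vertex of $L\setminus C$ has a parent outside $C$. There is a Bayesian network on $G$ with variables $Y_v\in\{0,1\}$ such that:*

1. *the kernel of each vertex in $L\cup C$ is deterministic;*
2. *each $c\in C$ with $\mathrm{pa}(c)\subseteq C$ always takes the value $1$;*
3. *the matrix $\big(\Pr(Y_a=i,Y_b=j,Y_C=\mathbf 1)\big)_{i,j\in\{0,1\}}$ is nonsingular.*

*Proof.* Say that $s\notin C$ *reaches* $t$ if there is a directed path from $s$ to $t$, possibly trivial, with no vertex in $C$ except perhaps $t$.

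Take an open path from $a$ to $b$. Each of its colliders lies in $C$ or reaches a vertex of $C$. Cut the path at the colliders, and take the top vertex of each piece. This gives vertices
$$t_0=a,\qquad t_1,\dots,t_k\in C,\qquad t_{k+1}=b,\qquad s_0,\dots,s_k\notin C,$$
such that $s_i$ reaches $t_i$ and $t_{i+1}$. By repeatedly passing to a parent outside $C$, we may arrange that no $s_i$ lies in $L$.

Among all such systems, choose one with $k$ minimal. Then $s_i$ reaches $t_j$ only for $j\in\{i,i+1\}$, since otherwise we could skip part of the sequence. In particular, the $s_i$ are distinct.

Give $s_0,\dots,s_k$ independent fair bits $\xi_0,\dots,\xi_k$. For $v\notin C$ and for $v\in\{t_1,\dots,t_k\}$, let $Y_v$ be the logical OR of its parents outside $C$ and of its own bit, if it has one. Set $Y_c=1$ for the other $c\in C$. Property 1 is clear. Property 2 holds because each of $t_1,\dots,t_k$ has a parent outside $C$.

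By minimality, $Y_a=\xi_0$, $Y_b=\xi_k$, and $Y_{t_i}=\xi_{i-1}\vee\xi_i$ for $1\le i\le k$. The matrix in property 3 is therefore
$$2^{-(k+1)}\begin{pmatrix}0&1\\1&1\end{pmatrix}^{k},$$
which is nonsingular. ∎

*Proof of Lemma 3.* Let $P^0\in M_G$ be finitely supported. By Lemma 4, it suffices to find $P\in M_G$ arbitrarily near $P^0$ that is not a limit of members of $I_{a,b|C}\cap M_G$.

*Step 1: the vertices that can receive fine information about $X_C$.* Let $C_1$ be the set of continuous vertices in $C$, and let $C_0:=C\setminus C_1$. By (R1), $\mathrm{pa}(C_1)\subseteq C$.

Let $H$ be the smallest set that contains $C_1$ and, with each of its members, all children outside $C$ that have an infinite sample space. Put $L:=\mathrm{ch}(H)\setminus C_1$. Then all members of $H$ have infinite sample spaces, and
$$H\setminus C_1=\{v\in L\setminus C:\mathcal X_v\text{ is infinite}\}.\tag{2}$$
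Every $v\in L\setminus C$ has a parent outside $C$. Otherwise its parent in $H$ would lie in $C_1$, and (R2) would put $v$ in $C$. So Lemma 5 applies to $L$.

*Step 2: construction of $P$.* Choose finite sets $S_v\subseteq\mathcal X_v$ and kernels $\kappa^0_v$ for $P^0$ that are supported in $S_v$ for all parent values. If $\mathcal X_v$ is finite, take $S_v=\mathcal X_v$. Choose distinct points $0_v,1_v\in\mathcal X_v$ such that:

- both lie outside $S_v$ if $v\in H$;
- $1_v$ is an isolated point if $v\in C_0$.

Transport the network of Lemma 5 to these points, reading a parent value $x_u$ as $1$ exactly when $x_u=1_u$. Call its kernels $\kappa_v^1$. For $v\in L$, the kernel $\kappa_v^1$ is given by a function $\phi_v:\mathcal X_{\mathrm{pa}(v)}\to\{0_v,1_v\}$.

For $\lambda\in[0,1]$, define $P^\lambda\in M_G$ by the following kernels.

- A vertex $v\notin L$ uses $(1-\lambda)\kappa_v^0+\lambda\kappa^1_v$, as in the interpolation of Boeken et al. (2024).
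- A vertex $v\in L$ uses $\kappa_v^1$ if $x_u\in\{0_u,1_u\}$ for all $u\in\mathrm{pa}(v)\cap H$, and uses $\kappa^0_v$ otherwise.

Each vertex of $L$ has a parent in $H$. Induction along a topological order shows that only the kernels $\kappa_v^0$ are used at $\lambda=0$, and only the kernels $\kappa^1_v$ at $\lambda=1$. So the family starts at the given $P^0$ and ends at the network of Lemma 5.

With $Y_v:=\mathbb 1\{X_v=1_v\}$, the determinant of the matrix in Lemma 5 is a polynomial in $\lambda$ that is nonzero at $1$. Choose an arbitrarily small $\lambda>0$ at which it is nonzero, and put $P:=P^\lambda$. Then $P(X_C=1_C)>0$, and the law $\pi$ of $(X_a,X_b)$ given $X_C=1_C$ is not a product measure.

*Step 3: a coupling for nearby distributions.* Let $P_n\to P$ in $M_G$. Put $T_v:=S_v\cup\{0_v,1_v\}$. Choose disjoint open balls around the points of $T_v$, where for $v\in C_0$ the ball around $1_v$ is $\{1_v\}$. Let $\rho_v$ map each ball to its centre and all other points to $0_v$. It is the identity when $\mathcal X_v$ is finite.

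Realise $P_n$ by a structural model $X_v=h_v(X_{\mathrm{pa}(v)},U_v)$, suppressing $n$ from the notation. Put $Z:=\rho(X)$ and $E:=\{Z_C=1_C\}$. Since $\rho$ is continuous at every point of the support of $P$, the law of $Z$ tends to $P$. In particular, the following event $\Omega$ has probability tending to one:
$$\text{for all }v\in L:\quad Z_u\in\{0_u,1_u\}\text{ for all }u\in\mathrm{pa}(v)\cap H\ \Longrightarrow\ Z_v=\phi_v(Z_{\mathrm{pa}(v)}).$$

Using the same noises, define a second vector $\tilde X$ recursively.

- For $v\in C_1$, apply $h_v(\cdot,U_v)$, with input $1_u$ for parents $u\in C_0$ and $\tilde X_u$ for parents $u\in C_1$.
- For $v\notin C_1$, use input $1_u$ for parents $u\in C$ and $\tilde X_u$ for the other parents. Apply $\phi_v\circ\rho$ if $v\in L$, and $h_v(\cdot,U_v)$ if $v\notin L$.

Then $\tilde X_{C_1}$ is a function of $U_{C_1}$, and $\tilde X_{V\setminus C_1}$ is a function of the other noises. These two vectors are independent. They remain so given $\tilde E:=\{\rho(\tilde X_C)=1_C\}$, which is the intersection of one event about each.

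We claim that on $\Omega$ the events $E$ and $\tilde E$ coincide, and that on $\Omega\cap E$ every vertex satisfies
$$\tilde X_v=Z_v\in\{0_v,1_v\}\quad\text{if }v\in L,\qquad\qquad \tilde X_v=X_v\quad\text{if }v\notin L.\tag{3}$$
Work on $\Omega$ and follow a topological order. Suppose that all vertices before $v$ satisfy (3), and that $Z_u=1_u$ for those in $C$. Then $X_u=1_u$ for those in $C_0$. There are three cases.

- If $v\in C_1$, its parents lie in $C_0\cup C_1$, so $h_v$ receives the same input in both recursions.
- If $v\in L$, each parent $u\in H$ lies in $C_1\cup L$, and so has $Z_u\in\{0_u,1_u\}$. The definition of $\Omega$ gives $Z_v=\phi_v(Z_{\mathrm{pa}(v)})=\tilde X_v$.
- Otherwise $v$ has no parent in $H$. By (2), each parent lies in $C_0$, or lies outside $C\cup L$, or lies in $L\setminus C$ and has a finite sample space. In each case the two inputs of $h_v$ agree.

Thus (3) holds at $v$. The induction either passes through all of $V$, or stops at the first $c\in C$ with $Z_c\neq1_c$. In the latter case $\rho_c(\tilde X_c)=Z_c$, so $E$ and $\tilde E$ both fail. This proves the claim.

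*Step 4: conclusion.* We have $\Pr(\Omega)\to1$ and $\Pr(E)\to P(X_C=1_C)>0$. By Step 3, the law of $(X_{C_1},(Z_a,Z_b))$ given $E$ is within $o(1)$ in total variation of a product of two measures. Its second marginal tends to $\pi$. It is therefore within $o(1)$ of the product of its first marginal and $\pi$. Since $X_{C_0}$ is constant on $E$, this says that
$$\mathbb E\Big[d_{TV}\big(\mathrm{Law}(Z_a,Z_b\mid X_C),\pi\big)\,\Big|\,E\Big]\to0.$$

If $P_n\in I_{a,b|C}$, then $\mathrm{Law}(Z_a,Z_b\mid X_C)$ is almost surely a product measure on the finite set $T_a\times T_b$. These product measures form a closed set that does not contain $\pi$. Hence $P_n\notin I_{a,b|C}$ for all large $n$. ∎

### 3.2 Typical independencies in the space of Bayesian networks

Boeken et al. (2024) also compare networks by the total variation distance between their kernels, uniformly over parent values. The weak counterpart of their metric is
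$$d^\circ_{BL}(m,m'):=\sum_{v\in V}\ \sup_{x\in\mathcal X_{\mathrm{pa}(v)}}d_{BL}\big(\kappa_v(\cdot\mid x),\kappa'_v(\cdot\mid x)\big).$$
For merely measurable kernels, $D$ is not continuous in this metric. We therefore work in the space $\mathrm{BN}^w_G$ of networks whose kernels are weakly continuous in the parent values. It is complete, because uniform limits of continuous maps are continuous.

For $J\subseteq V$ and $x\in\mathcal X_J$, let $P_m^x$ be the distribution obtained from $m$ by the intervention $X_J:=x$. For $J=\emptyset$ this is $D(m)$.

**Lemma 6.** *The map $(m,x)\mapsto P_m^x$ is continuous on $\mathrm{BN}^w_G\times\mathcal X_J$.*

*Proof.* Suppose $Q_n\to Q$ weakly and $\kappa_n\to\kappa$ uniformly in $d_{BL}$, with $\kappa$ weakly continuous. For bounded Lipschitz $f$, the functions $z\mapsto\int f(z,y)\,\kappa_n(dy\mid z)$ converge uniformly to the corresponding function for $\kappa$, which is bounded and continuous. Hence $Q_n\otimes\kappa_n\to Q\otimes\kappa$ weakly. Apply this along a topological order, using the constant kernels $\delta_{x_v}$ for $v\in J$. ∎

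In this metric the noise of a vertex can no longer be moved to a parent, and (R2) drops out.

**Theorem 5.** *If $A\perp_GB\mid C^\uparrow$, then $X_A\perp\!\!\!\perp X_B\mid X_C$ holds on a dense $G_\delta$ subset of $\mathrm{BN}^w_G$. Otherwise it holds only on a nowhere dense subset.*

*Proof.* By Lemmas 1 and 6, each set $D^{-1}(I_{A,B|C})$ is $G_\delta$. The proof of Theorem 4 thus applies once we have the analogues of Lemmas 2 and 3.

*A continuous vertex typically determines its parents.* Let $v$ be continuous, $f\in\mathcal F_{\mathrm{pa}(v)}$ and $\varepsilon>0$. The set $\{m:R_{f,\{v\}}(D(m))<\varepsilon\}$ is open. We show that it is dense. Intersecting over $v$, $f$ and rational $\varepsilon$ then gives a dense $G_\delta$ set on which $X_{C^\uparrow}$ is a function of $X_C$ for all $C$.

Fix $m$ and $\delta>0$. Choose a compact set $\Gamma\subseteq\mathcal X_{\mathrm{pa}(v)}$ of probability at least $1-\delta$. Cover it by finitely many open sets $O_i\ni x_i$ on which both $f$ and $\kappa_v$ stay within $\delta$ of their values at $x_i$. Take continuous $\psi_i\ge0$, vanishing outside $O_i$, whose sum is at most $1$ everywhere and equals $1$ on $\Gamma$.

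As $\mathcal X_v$ has no isolated points, there are probability measures $\nu_i$ with pairwise disjoint finite supports and $d_{BL}(\nu_i,\kappa_v(\cdot\mid x_i))<\delta$. Replace $\kappa_v$ by
$$\sum_i\psi_i\nu_i+\Big(1-\sum_i\psi_i\Big)\kappa_v.$$
This moves $m$ by at most $2\delta$ within $\mathrm{BN}_G^w$, and preserves the law of $X_{\mathrm{pa}(v)}$. Predict $f(X_{\mathrm{pa}(v)})$ by $f(x_i)$ when $X_v$ lies in the support of $\nu_i$, and by $0$ otherwise. The mean squared error is at most $\delta^2+\delta$, which proves density.

*Dependence given $C=C^\uparrow$ holds on a dense open set.* Let $a\not\perp_Gb\mid C$, and split $C=C_0\cup C_1$ as before. Choose distinct points $0_v,1_v$ and continuous functions $\chi_v:\mathcal X_v\to[0,1]$ with $\chi_v(0_v)=0$ and $\chi_v(1_v)=1$. For $c\in C_0$, take $1_c$ isolated and $\chi_c$ its indicator. By Lemma 6, the matrix
$$N(m,x):=\Big(\int\chi_a^{\,i}\,\chi_b^{\,j}\prod_{c\in C_0}\chi_c\;dP_m^x\Big)_{i,j\in\{0,1\}},\qquad x\in\mathcal X_{C_1},$$
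is jointly continuous. Here $\chi^0:=1$ and $\chi^1:=\chi$.

Since $\mathrm{pa}(C_1)\subseteq C$, the kernels of $C_1$ with $X_{C_0}$ set to $1_{C_0}$ multiply to a probability measure $\nu$ on $\mathcal X_{C_1}$. By Fubini's theorem, $D(m)$ agrees with $\int P^x_m\,\nu(dx)$ on the event $\{X_{C_0}=1_{C_0}\}$. Almost surely on that event,
$$\mathrm{Cov}(\chi_a,\chi_b\mid X_C)=\frac{\det N(m,X_{C_1})}{N_{00}(m,X_{C_1})^2}.$$

Suppose that $\det N(m,1_{C_1})\ne0$ and $D(m)(X_C=1_C)>0$. Then there is an open set $O\ni1_{C_1}$ on which $\det N(m',\cdot)\neq0$ for all $m'$ near $m$. The set $O\times\{1_{C_0}\}$ is open, so it has positive probability under all $m'$ near $m$. Hence the dependence holds on a neighbourhood of $m$.

It remains to show that such $m$ are dense. Transport the network of Lemma 5, with $L=\emptyset$, to the points $0_v,1_v$. Let each kernel read its parent values $x_u$ as independent bits with means $\chi_u(x_u)$. This gives $m_1\in\mathrm{BN}_G^w$. For any $m_0$, put $m_\lambda:=(1-\lambda)m_0+\lambda m_1$. Then $\det N(m_\lambda,1_{C_1})$ is a polynomial in $\lambda$, and at $\lambda=1$ it equals the nonzero determinant from Lemma 5. Moreover, $D(m_\lambda)\ge\lambda^{|V|}D(m_1)$. So both conditions hold for all small $\lambda>0$. ∎

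The proofs of Corollaries 1 and 2 now give the following.

**Corollary 3.** *If every continuous vertex is a source, the faithful networks contain a dense open subset of $\mathrm{BN}_G^w$. Otherwise they are meager. If all vertices are continuous, a typical network satisfies*
$$X_A\perp\!\!\!\perp X_B\mid X_C\iff\mathrm{an}(A)\cap\mathrm{an}(B)\subseteq\mathrm{an}(C).$$

## 4 Models with conditional densities

In this section $\mathcal X_v=\mathbb R$ for all $v$, and densities are with respect to Lebesgue measure. If $G$ has an edge, the typical distributions of Lemma 2 are singular. One might hope to recover faithfulness by requiring a density.

That requirement alone does not help. Distributions with a density are dense in $M_G$: in a model from Lemma 4, add to each variable a small independent uniform noise, which its children round off. They also avoid a dense $G_\delta$ set. Hence this class is meager in itself, and all of its subsets are comeager in it. Nowhere density is still meaningful there, and it shows that dependencies of any fixed strength are exceptional.

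**Corollary 4.** *Let $A\perp_GB\mid\overline C$, let $f$ be a bounded continuous function of $X_A$, and let $\varepsilon>0$. In every dense subclass of $M_G$, the distributions with*
$$\mathbb E\big[(\mathbb E[f\mid X_{B\cup C}]-\mathbb E[f\mid X_C])^2\big]\ge\varepsilon$$
*are nowhere dense.*

*Proof.* The left-hand side equals $R_{f,C}-R_{f,B\cup C}$. The inequality fails exactly on the union over rational $t$ of $\{R_{f,C}<t\}\cap\{R_{f,B\cup C}\ge t-\varepsilon\}$, so it defines a $G_\delta$ set. By Theorem 4 this set is meager, hence nowhere dense in $M_G$. Nowhere density passes to dense subspaces. ∎

A uniform bound changes the answer. For $K>0$, let $M_G^K$ consist of the distributions of networks whose kernels have densities bounded by $K$. The proof below uses the familiar principle that weak convergence to an extreme density is strong (cf. Visintin, 1984).

**Theorem 6.** *The space $M_G^K$ is Polish, and its unfaithful members are nowhere dense in it.*

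*Proof.* A distribution $P\in M_G$ lies in $M_G^K$ exactly when
$$\mathbb E_Pf(X_v,X_{\mathrm{pa}(v)})\le K\,\mathbb E_P\int f(t,X_{\mathrm{pa}(v)})\,dt$$
for all $v$ and all continuous $f\ge0$ with compact support. These conditions are weakly closed, so $M_G^K$ is Polish by Lemma 1.

Fix $a\not\perp_Gb\mid C$. It suffices to show that $I_{a,b|C}\cap M_G^K$ is nowhere dense in $M_G^K$. Start from any network with conditional densities $p_v\le K$. Moving the mass outside $[-r,r]$ uniformly onto $(r,r+1/K)$ respects the bound, and changes the distribution arbitrarily little for large $r$. So we may assume that all $p_v$ vanish outside one bounded interval.

Choose disjoint open intervals $J_0,J_1$ of length $1/K$ outside that interval, and put $J:=J_0\cup J_1$. For $t\in[0,1]$, let $J_j(t)$ be the initial part of $J_j$ of length $t/K$. Let $q_v$ be the kernels of Lemma 5, with $L=\emptyset$. Define new densities as follows.

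- A source $v$ has density $(1-\varepsilon)p_v+K\sum_j\mathbb 1_{J_j(\varepsilon q_v(j))}$.
- Any other vertex has density $K\sum_j\mathbb 1_{J_j(q_v(j\mid y))}$ if its parent values lie in $\prod_uJ_{y_u}$. If some parent value lies outside $J$, it keeps the density $p_v$.

The resulting distribution $P$ lies in $M_G^K$, and tends to the original one as $\varepsilon\to0$.

Let $S:=\{a,b\}\cup C$, $A:=\mathrm{an}(S)$ and $E:=\{X_S\in J^S\}$. Up to $P$-null sets, $E$ is the event that all sources in $A$ fall in $J$, and it is also the event $\{X_A\in J^A\}$. So $P(E)>0$. Given $E$, the labels $Y_v$ defined by $X_v\in J_{Y_v}$, for $v\in A$, follow the network of Lemma 5.

The kernels $q_c$ with $c\in C$ are deterministic. So given all the labels, $X_C$ is uniform on a box that depends only on $Y_C$. Since $Y_a$ and $Y_b$ are dependent given $Y_C$, it follows that $X_a$ and $X_b$ are dependent given $X_C$ under $P(\cdot\mid E)$.

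Now let $P_n\to P$ in $M^K_G$. On $J^A$, the density of $X_A$ under $P$ is $K^{|A|}\mathbb 1_\Gamma$, where $\Gamma$ is a finite union of bounded boxes. As $A$ is closed under taking ancestors, the density $g_n$ of $X_A$ under $P_n$ is at most $K^{|A|}$. The events $E$ and $\{X_A\in\Gamma\}$ have $P$-null boundaries, so
$$\int_\Gamma\big|K^{|A|}-g_n\big|=P(X_A\in\Gamma)-P_n(X_A\in\Gamma)\to0,\qquad P_n(E,\ X_A\notin\Gamma)\to0.$$
Hence the laws of $X_S$ given $E$ converge in total variation.

Conditioning on the product event $E$ preserves $X_a\perp\!\!\!\perp X_b\mid X_C$. By Theorem 3, only finitely many $P_n$ can therefore lie in $I_{a,b|C}$. So $P$ is outside the closure of $I_{a,b|C}\cap M_G^K$, as required. ∎

## 5 Bayesian networks with latent variables

Let $G$ have observed vertices $V$ and latent vertices $W$. Faithfulness to the latent projection requires only that $X_A$ and $X_B$ be dependent given $X_C$ whenever $A,B,C\subseteq V$ and $A\not\perp_GB\mid C$. We compute closures in the full graph, so $\overline C$ may contain latent vertices.

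**Corollary 5.** *Suppose that $A\perp_GB\mid\overline C$ implies $A\perp_GB\mid C$ for all $A,B,C\subseteq V$. Then the distributions that are faithful to the latent projection contain a dense open subset of $M_G$. Otherwise they are meager. The same holds in $\mathrm{BN}_G^w$ with $C^\uparrow$ in place of $\overline C$. In $M_G^K$ they always contain a dense open set.*

*Proof.* Apply Theorems 4, 5 and 6 to the finitely many triples of subsets of $V$. ∎

Neither rule applies to a set without continuous vertices. So if all observed variables are discrete, faithfulness to the latent projection is typical, whatever the latent variables are.

## 6 Discussion

For the weak topology, we have obtained the following picture.

- **Markov distributions.** The typical independencies are the $d$-separations given $\overline C$ (Theorem 4). Faithfulness is typical exactly when no continuous vertex has a neighbour.
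- **Networks with weakly continuous kernels.** The typical independencies are the $d$-separations given $C^\uparrow$ (Theorem 5). Faithfulness is typical exactly when no continuous vertex has a parent.
- **Uniformly bounded conditional densities on $\mathbb R$.** Faithfulness is typical for every DAG (Theorem 6).

Thus one set, $F_G$, can be open and dense in total variation and meager in the weak topology, although $M_G$ is a Baire space in both. This does not suggest that real variables encode their causes in their digits. It shows that a defence of faithfulness by Baire category needs a reason to prefer total variation, or else a restriction on the model such as a density bound.

### 6.1 Implications for constraint-based causal discovery

Suppose that all variables are continuous, and consider an adjacency search that tries every conditioning set, as the SGS algorithm does (Spirtes et al., 1993). Give it a perfect independence oracle for a typical member of $M_G$. By Corollary 2, two vertices $a$ and $b$ stay adjacent exactly when they have a common source ancestor that is an ancestor of no third vertex. That source must be $a$ or $b$. So the search deletes every true edge, except those that lead from a source to its only proper descendant.

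Lemma 1 also bears on testing. Boeken et al. (2026, Theorem 3) show that two disjoint hypotheses admit a consistent finite-precision test if and only if both are $F_\sigma$ in their union. Conditional dependence is always $F_\sigma$. Hence, in any class of distributions, such a test of conditional independence exists exactly when the null hypothesis is $F_\sigma$ in that class.

### 6.2 Concluding remarks

Two questions remain. Theorem 5 assumes weakly continuous kernels, and we do not know whether its criterion holds for all measurable kernels. The proof of Theorem 6 uses unoccupied intervals of length $1/K$, so it does not cover bounded sample spaces. It would be of interest to know for which dominating measures and bounds its conclusion holds.
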